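\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\CLC}{\ensuremath{\mathcal{CLC}}}
\newcommand{\CLD}{\ensuremath{\mathcal{CLD}}}
\newcommand{\CLCD}{\ensuremath{\mathcal{CLCD}}}
\newcommand{\ring}{\mathsf{ring}}
\newcommand{\own}{\mathsf{own}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\on}{\mathit{on}}
\newcommand{\bad}{\mathit{bad}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\ext}[1]{\|#1\|}
\begin{document}
\title{Complexity of Epistemic Coalition Logic\\ with Knowledge of Abilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When knowledge and ability do not interact, coalition logic with common knowledge has models of exponential size and is decidable in exponential time. We ask whether this survives conditions of the form ``agent $i$ knows what coalition $G$ can force''. With two agents it always does. With three agents, one fixed set of such conditions makes satisfiability 2EXPTIME-complete and forces models of doubly exponential size. With four agents the same happens for distributed knowledge in place of common knowledge. If every coalition has common knowledge of its own abilities, the logic with common knowledge is EXPTIME-complete for each fixed number $n\ge2$ of agents, but 2EXPTIME-complete when the agents are part of the input. For all conditions of this form, doubly exponential time and model size suffice.
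\end{abstract}

\section{Introduction}

Coalition logic \cite{pauly} uses formulas $[G]\phi$ to say that a group $G$ of agents can force $\phi$. Its epistemic extensions \cite{hw} add individual knowledge $K_i$, common knowledge $C_G$ and distributed knowledge $D_G$. {\AA}gotnes and Alechina \cite{aa} axiomatised the extensions by common knowledge (\CLC), by distributed knowledge (\CLD) and by both (\CLCD). Their main tool is a filtration of effectivity functions through polynomially many formulas, which gives each consistent formula a model or pseudomodel of exponential size. Their models place no constraint on how knowledge relates to ability, and they propose such constraints, along with complexity, for further work.

Among the simplest constraints are those saying who knows whose abilities:
\begin{itemize}
\item $[i]\phi\to K_i[i]\phi$: an agent knows what she can do;
\item $[G]\phi\to C_G[G]\phi$: a coalition has common knowledge of what it can do;
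\item $[i]\phi\to K_j[i]\phi$: one agent knows what another can do.
\end{itemize}
Each amounts to a set of schemata $[G]\phi\to K_i[G]\phi$. We call such a set a \emph{pattern}, and we study satisfiability in the models that obey it.

We show that the exponential bounds extend to all patterns for two agents, and no further. The table gives the complexity for both \CLC\ and \CLCD, with at least two agents. Every entry is a completeness result.
\begin{center}
\begin{tabular}{lll}
pattern & agents & satisfiability\\\hline
any pattern & two & EXPTIME\\
the ring pattern (Section~\ref{sec:patterns}) & any fixed $n\ge3$ & 2EXPTIME\\
$[G]\phi\to C_G[G]\phi$ for all $G\neq\emptyset$ & any fixed $n$ & EXPTIME\\
$[G]\phi\to C_G[G]\phi$ for all $G\neq\emptyset$ & part of the input & 2EXPTIME
\end{tabular}
\end{center}
The second row also holds for \CLD\ when $n\ge4$, and every pattern is in 2EXPTIME. In each 2EXPTIME-complete case we give satisfiable formulas of length polynomial in $m$ whose models have at least $2^{2^m}$ states. Thus no filtration through polynomially many formulas can work for these patterns, however its effectivity functions are defined.

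The reason is that disjoint coalitions cannot force incompatible outcomes. If an ability is commonly known in some group, it is present throughout a common knowledge class, so all pairs of states of that class can be tested against each other. The class then behaves as a memory of exponential size. The main difficulty with three agents is to copy this memory from one class to another. With common knowledge of all own abilities, the difficulty is to stop intermediate coalitions from mixing its entries.

The closest earlier work is the journal version \cite{aaj} of \cite{aa}. It shows that \CLC\ and \CLCD\ are EXPTIME-complete without interaction, and it also studies interaction axioms. The assumption that agents know their own abilities is not ours; see \cite{aaj} and, in terms of available actions, \cite{jh}. Naumov and Tao \cite{nt} axiomatise a different interaction, using a separate know-how modality. Interaction between knowledge and \emph{time} has long been known to raise complexity \cite{hv}. Patterns, however, do not relate present knowledge to future knowledge, and our hard formulas apply coalition operators only to propositional formulas. We know of no earlier lower bound above EXPTIME for knowledge of abilities in coalition logic.

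Section~\ref{sec:back} gives the definitions and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:puzzle} develops a hard problem about epistemic frames, which Sections~\ref{sec:ring} and~\ref{sec:own} use for the two lower bounds. Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

\subsection{Epistemic Coalition Logic}

Let $N$ be a finite set of $n\ge2$ agents. The formulas of \CLCD\ are
\[\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid[G]\phi\mid K_i\phi\mid C_B\phi\mid D_B\phi,\]
where $p$ ranges over infinitely many atoms, $i\in N$, $G,B\subseteq N$ and $B\ne\emptyset$. The language \CLC\ omits $D_B$, and \CLD\ omits $C_B$. We write $\hat K_i$ for $\neg K_i\neg$.

A \emph{frame} is a nonempty set $S$ with an equivalence relation $\sim_i$ for each agent. For $B\subseteq N$, let $\sim_B$ be the intersection of the $\sim_i$ with $i\in B$, and let $\approx_B$ be the least equivalence relation containing them. A \emph{model} adds a valuation and, for each state $s$, a \emph{truly playable} effectivity function $E(s)$ \cite{pauly,gjt}. This assigns to each $G\subseteq N$ a family of subsets of $S$ such that:
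\begin{description}
\item[E1] $\emptyset\notin E(s)(G)$;
\item[E2] $S\in E(s)(G)$;
\item[E3] if $S\setminus X\notin E(s)(\emptyset)$, then $X\in E(s)(N)$;
\item[E4] $E(s)(G)$ is closed under supersets;
\item[E5] if $X\in E(s)(G)$, $Y\in E(s)(H)$ and $G\cap H=\emptyset$, then $X\cap Y\in E(s)(G\cup H)$;
\item[E6] $E(s)(\emptyset)$ has a minimal member.
\end{description}
The formula $[G]\phi$ holds at $s$ iff the set of states satisfying $\phi$ belongs to $E(s)(G)$. The operators $K_i$, $C_B$ and $D_B$ are the boxes of $\sim_i$, $\approx_B$ and $\sim_B$.

For a finite set $\Delta$ of formulas, $G$ \emph{forces} $\Delta$ at $s$ if $[G]\bigwedge\Delta$ holds there. By E2 and E5, every superset of $G$ then forces $\Delta$ too. By E1 and E5, the converse of E3 holds. Hence $E(s)(N)$ and $E(s)(\emptyset)$ determine each other, and $[N]\phi$ is equivalent to $\neg[\emptyset]\neg\phi$.

\subsection{Adding Knowledge of Abilities}\label{sec:patterns}

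\begin{definition}
A \emph{pattern} is a map $A:2^N\to2^N$. An \emph{$A$-model} is a model in which $E(s)(G)=E(t)(G)$ whenever $s\sim_i t$ and $i\in A(G)$. A formula is \emph{$A$-satisfiable} if it holds at a state of an $A$-model.
\end{definition}

In an $A$-model the abilities of $G$ are constant on each $\approx_{A(G)}$-class, and $[G]\phi\to K_i[G]\phi$ is valid for $i\in A(G)$. Replacing $A(\emptyset)$ and $A(N)$ by their union does not change the $A$-models, so we always assume $A(\emptyset)=A(N)$.

The lower bounds concern two patterns.
\begin{itemize}
\item The pattern $\own$ has $\own(G)=G$ for $G\ne\emptyset$, and hence $\own(\emptyset)=N$. It says that each coalition has common knowledge of its abilities.
\item Suppose $N\supseteq T=\{0,1,2\}$, and calculate in $T$ modulo $3$. Put
\[\ring(\{k\})=\ring(\{k,k+1\})=\{k,k+1\}\qquad(k\in T),\]
and $\ring(G)=\emptyset$ for all other $G$. Thus three agents sit in a ring, each knows her own abilities and those of her predecessor, and each pair has common knowledge of its abilities.
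\end{itemize}
A pattern is \emph{nested} if $A(H)\subseteq A(G)$ whenever $\emptyset\ne H\subseteq G\ne N$ and $A(G)\ne\emptyset$. Every pattern for two agents is nested. So are $\own$ and the pattern for $[i]\phi\to K_i[i]\phi$. The ring pattern is not.

\subsection{An Auxiliary Construction}

All our effectivity functions are built in the same way. Given a frame and a finite set $P$, an \emph{$A$-system over $P$} assigns to each state $s$ and each $G\subseteq N$ a nonempty family $F(s,G)\subseteq2^P$, closed under subsets, such that:
\begin{description}
\item[F1] if $\Delta\in F(s,G)$, $\Delta'\in F(s,H)$ and $G\cap H=\emptyset$, then $\Delta\cup\Delta'\in F(s,G\cup H)$;
\item[F2] if $G\ne N$ and $s\approx_{A(G)}t$, then $F(s,G)=F(t,G)$.
\end{description}

\begin{lemma}\label{lem:gen}
Let $F$ be an $A$-system over $P$, let $W\subseteq S$, and let $\lambda:W\to2^P$. Put $\ext\Delta=\{w\in W:\Delta\subseteq\lambda(w)\}$, and suppose that $\ext\Delta\ne\emptyset$ for all members $\Delta$ of all $F(s,G)$. Define
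\begin{align*}
X\in E(s)(G)&\iff X\supseteq\ext\Delta\text{ for some }\Delta\in F(s,G)\qquad(G\ne N),\\
X\in E(s)(N)&\iff S\setminus X\notin E(s)(\emptyset).
\end{align*}
With any valuation, this gives an $A$-model.
\end{lemma}
\begin{proof}
By F1, $F(s,\emptyset)$ has a largest member $\Gamma$. So $E(s)(\emptyset)$ consists of the supersets of the nonempty set $\ext\Gamma$, and $E(s)(N)$ consists of the sets meeting it. Conditions E1--E4 and E6 follow, as does E5 for the pair $N,\emptyset$.

For E5 with $G,H\ne N$, take $\Delta\in F(s,G)$ and $\Delta'\in F(s,H)$, and note that $\ext\Delta\cap\ext{\Delta'}=\ext{\Delta\cup\Delta'}$. If $G\cup H\ne N$, apply F1. Otherwise $\Delta\cup\Delta'\cup\Gamma\in F(s,N)$, so the intersection meets $\ext\Gamma$. The pattern is obeyed by F2 and $A(N)=A(\emptyset)$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

This section gives the bounds against which the lower bounds are measured. Fix a pattern $A$ and a \CLCD-formula $\phi$. Eliminate $[N]$, write $K_i$ as $D_{\{i\}}$, and let $\Phi$ be the set of subformulas.

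A \emph{certificate} consists of a frame, a labelling $\lambda:S\to2^\Phi$ with $\phi$ in some label, and an $A$-system $F$ over $\Phi$, such that:
\begin{description}
\item[H1] the Boolean and epistemic truth conditions hold for formulas in $\Phi$, reading ``true at $s$'' as ``in $\lambda(s)$'';
\item[H2] every member of every $F(s,G)$ is contained in some label;
\item[H3] if $[G]\psi\in\lambda(s)$, then $\{\psi\}\in F(s,G)$;
\item[H4] if $[G]\psi\in\Phi\setminus\lambda(s)$, then each member of $F(s,G)$ is contained in a label omitting $\psi$.
\end{description}
Its \emph{width} is the largest number of maximal members of a family $F(s,G)$.

\begin{lemma}\label{lem:cert}
A certificate yields an $A$-model of $\phi$ on the same frame. Conversely, if $\phi$ is $A$-satisfiable, it has a certificate of width at most $2^{|\Phi|}$. If moreover $A$ is nested, it has one of width at most $2^{2^n}(|\Phi|+1)^n$.
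\end{lemma}
\begin{proof}
Given a certificate, apply Lemma~\ref{lem:gen} with $W=S$ and read the valuation from $\lambda$. By induction, $\psi\in\Phi$ holds at $s$ iff $\psi\in\lambda(s)$. The coalition case follows from H3 and H4, and the other cases from H1.

Given an $A$-model, let $\lambda(s)$ be the set of formulas of $\Phi$ true at $s$, and let $F(s,G)$ consist of the subsets of $\Phi$ that $G$ forces at $s$. Then F1, H2 and H4 follow from E5, E1 and E4, respectively, and the other conditions are immediate.

Now let $A$ be nested. Put
\[\Gamma_G(s)=\{\psi\in\Phi:[\emptyset]\psi\text{ holds at some }t\approx_{A(G)}s\}.\]
We have
\begin{equation}\label{eq:absorb}
\text{if $G$ forces $\Delta$ at $s$, then $G$ forces $\Delta\cup\Gamma_G(s)$ at $s$.}
\end{equation}
Indeed, for each $\psi\in\Gamma_G(s)$ in turn, move to the corresponding $t$, add $\psi$ by E5, and move back.

Let $F'(s,G)$ be the closure under subsets of the family of those sets
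\[\Delta_0\cup\bigcup_{H\in\mathcal H}\Gamma_H(s)\qquad(\Delta_0\subseteq\Phi,\ |\Delta_0|\le|G|,\ \mathcal H\subseteq2^G)\]
which $G$ forces at $s$. It has the required width, satisfies F1 by E5, and inherits H2 and H4. For H3, take $\Delta_0=\{\psi\}$ if $G\ne\emptyset$, and use $\Gamma_\emptyset(s)$ and \eqref{eq:absorb} if $G=\emptyset$.

For F2 we may assume $G\ne N$ and $A(G)\ne\emptyset$. Then $\Gamma_H(s)\subseteq\Gamma_G(s)$ for every $H\subseteq G$. For $H\ne\emptyset$ this follows from nestedness, and for $H=\emptyset$ from the fact that $\emptyset$ forces $\Gamma_\emptyset(s)$ at $s$. By \eqref{eq:absorb}, $F'(s,G)$ therefore consists of the subsets of the sets $\Delta_0\cup\Gamma_G(s)$ where $|\Delta_0|\le|G|$ and $G$ forces $\Delta_0$ at $s$. This depends only on the $\approx_{A(G)}$-class of $s$.
\end{proof}

The next proof uses Pratt's elimination of types \cite{pratt}. Distributed knowledge is handled by a parity version of the known copying constructions for intersections of relations (see, e.g., \cite{bd}).

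\begin{lemma}\label{lem:elim}
Let $w\ge1$ and $L=2^{|\Phi|(1+w2^n)}$. There is a test, running in time polynomial in $L$, which succeeds if $\phi$ has a certificate of width at most $w$. If it succeeds, $\phi$ has a certificate with at most $L^2$ states.
\end{lemma}
\begin{proof}
A \emph{type} $x$ consists of a set $\lambda_x\subseteq\Phi$ and, for each $G$, a nonempty family $F_x(G)\subseteq2^\Phi$ that is closed under subsets and has at most $w$ maximal members. We require the Boolean truth conditions, F1 and H3, and that $\psi\in\lambda_x$ whenever $D_B\psi$ or $C_B\psi$ is in $\lambda_x$. There are at most $L$ types. For $B\ne\emptyset$, write $x\equiv_By$ if $x$ and $y$ agree on
\begin{itemize}
\item the formulas $D_H\psi$ with $H\subseteq B$,
\item the formulas $C_H\psi$ with $H\cap B\ne\emptyset$, and
\item the families for all $G\ne N$ with $A(G)\cap B\ne\emptyset$.
\end{itemize}
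A set $U$ of types is \emph{good} if each $x\in U$ has the following witnesses in $U$: those required by H2 and H4; for each $D_B\psi\in\Phi\setminus\lambda_x$, a type $y\equiv_Bx$ omitting $\psi$; and for each $C_B\psi\in\Phi\setminus\lambda_x$, a path of $\equiv_{\{i\}}$-steps, with $i\in B$, from $x$ to a type omitting $\psi$.

The test computes the largest good set by repeatedly deleting types that lack a witness. It succeeds if a remaining type contains $\phi$. In a certificate of width at most $w$, states related by $\sim_B$ have types related by $\equiv_B$. So its types form a good set, and the test succeeds.

Conversely, let $U$ be good. Take as states all pairs $(x,f)$, where $x\in U$ and $f$ gives a bit $f(D_H\psi,i)$ for each $D_H\psi\in\Phi$ and $i\in H$, such that
\[\textstyle\sum_{i\in H}f(D_H\psi,i)\text{ is odd}\iff D_H\psi\in\lambda_x.\]
There are at most $L2^{n|\Phi|}\le L^2$ states. The state $(x,f)$ gets the label and families of $x$. Let $(x,f)\sim_i(y,f')$ if $x\equiv_{\{i\}}y$ and $f(\cdot,i)=f'(\cdot,i)$.

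By the parity condition, $(x,f)\sim_B(y,f')$ implies $x\equiv_By$. This gives F2 and the truth conditions for epistemic formulas that belong to a label. In the other direction, suppose $(x,f)$ is a state and $x\equiv_By\in U$. Each $D_H\psi$ on which $x$ and $y$ differ has an agent in $H\setminus B$. Flipping the bit of one such agent for each of these formulas gives a state $(y,f')\sim_B(x,f)$. So all witnesses and witnessing paths lift from $U$, and we have a certificate.
\end{proof}

\begin{theorem}\label{th:upper}
For every pattern $A$, the $A$-satisfiability of a \CLCD-formula $\phi$ is decidable in time $2^{2^{O(|\phi|+n)}}$, uniformly in $A$, and an $A$-satisfiable formula has an $A$-model with that many states. If $N$ is fixed and $A$ is nested, both bounds improve to $2^{O(|\phi|^{n+1})}$.
\end{theorem}
\begin{proof}
Use the widths from Lemma~\ref{lem:cert} in Lemma~\ref{lem:elim}.
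\end{proof}

\begin{corollary}\label{cor:exp}
For fixed $N$ and nested $A$, $A$-satisfiability for \CLC\ and for \CLCD\ is EXPTIME-complete. This covers $\own$ and all patterns for two agents.
\end{corollary}
\begin{proof}
Satisfiability for S5 with common knowledge and at least two agents is EXPTIME-hard \cite{hm}. An epistemic model becomes an $A$-model if we let every $E(s)(G)$ consist of the sets containing one fixed state.
\end{proof}

\section{A Hard Problem on Three-Agent Frames}\label{sec:puzzle}

We first state and prove hardness of a problem that does not mention ability. We then give the part of its translation into \CLC\ that both lower bounds share.

\subsection{Puzzles}

Consider a frame for the agents $T=\{0,1,2\}$, and put $B_k=T\setminus\{k\}$. An \emph{$i$-edge} is a $\sim_i$-class, and a \emph{$k$-block} is an $\approx_{B_k}$-class. The index is regarded as part of the edge or block. An $i$-edge is contained in one $(i+1)$-block and one $(i+2)$-block, its two \emph{ends}. A state can thus be pictured as a triangle, whose vertices are its three blocks and whose sides are its three edges.

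\begin{definition}
A \emph{puzzle} has a set $\{0,1\}^r$ of \emph{labels}, where $r\ge1$, an initial label $\ell^*$, a finite set of ternary relations on labels called \emph{rules}, and a binary relation $\theta$ on labels. The relations are given by propositional formulas. A \emph{layout} is a frame with a label on each edge such that, writing $\ell_i(s)$ for the label of the $i$-edge of $s$:
\begin{description}
\item[P1] some $0$-edge has label $\ell^*$;
\item[P2] for each rule $\rho$, each $i$-edge contains a state $t$ with $\rho(\ell_i(t),\ell_{i+1}(t),\ell_{i+2}(t))$.
\end{description}
A layout is a \emph{weak solution} if $\theta(\ell_{k+1}(s),\ell_{k+2}(t))$ whenever $s$ and $t$ are in the same $k$-block. It is a \emph{strong solution} if $\theta(\ell_i(s),\ell_j(t))$ for all such $s,t$ and all $i,j\in B_k$.
\end{definition}

We use the equality of 2EXPTIME and alternating exponential space \cite{cks}. Fix an alternating one-tape machine that uses exponential space, has binary branching and halts on all branches. For a given input, configurations are maps $c:\mathbb Z_{2^m}\to\Sigma$, where $m\ge2$ is polynomial in the input length and the symbols of $\Sigma$ also record the head and the control state. The initial configuration $c_0$ is blank outside the input. For $a,b\in\{0,1\}$ there is a successor given by a local rule,
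\[c^{ab}(x)=\delta_{ab}(c(x-1),c(x),c(x+1)).\]
Here universal states branch on $a$, existential states branch on $b$, and halting configurations stay unchanged. The input is accepted iff there is a \emph{winning set}: a set $\mathcal W\ni c_0$ of configurations without rejecting symbols such that, for all $c\in\mathcal W$ and all $a$, some $c^{ab}$ is in $\mathcal W$.

\begin{theorem}\label{th:puzzle}
From the input one can compute in polynomial time a puzzle such that:
\begin{enumerate}
\item[(a)] if it has a weak solution with set of states $S$, there is a winning set of size at most $3|S|$;
\item[(b)] if there is a winning set, it has a strong solution.
\end{enumerate}
\end{theorem}
\begin{proof}
Each block will store configurations on six \emph{tracks} $\tau\in\mathbb Z_3\times\{0,1\}$. If $\tau$ has first component $h$, put $\tau a=(h+1,a)$. A \emph{fact} is a triple $(\tau,x,\sigma)$ of a track, an address and a symbol. Two facts \emph{clash} if they differ in the symbol only. Addresses are identified with words in $\{0,1\}^m$.

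A \emph{task} $\kappa$ is either $\init$, with output track $o(\kappa)=(0,0)$, or a triple $(\tau,a,b)$, with input track $\tau$ and output track $o(\kappa)=\tau a$. The \emph{leaves for $\kappa$ at $x$} are as follows.
\begin{itemize}
\item For $\init$ there is one leaf. Its only fact is the \emph{output fact} $(o(\init),x,c_0(x))$.
\item For $(\tau,a,b)$ there is one leaf for each $(\sigma_{-1},\sigma_0,\sigma_1)\in\Sigma^3$. Its facts are $(\tau,x+j,\sigma_j)$ for $j=-1,0,1$, and the output fact $(\tau a,x,\delta_{ab}(\sigma_{-1},\sigma_0,\sigma_1))$.
\end{itemize}
Leaves with a rejecting output symbol are discarded. Note that distinct leaves for the same $\kappa$ and $x$ have clashing facts.

A label is a leaf, a \emph{request} $(\kappa,w)$ with $w\in\{0,1\}^{\le m}$, or \emph{idle}. Only leaves have facts. Put $\ell^*=(\init,\varepsilon)$, and let $\theta(\ell,\ell')$ say that no fact of $\ell$ clashes with a fact of $\ell'$. There are four rules in the arguments $(\ell,\ell',\ell'')$, two of each of the following kinds.
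\begin{description}
\item[$\mathrm{split}_d$, for $d\in\{0,1\}$.] If $\ell=(\kappa,w)$ with $|w|<m$, then $\ell'=\ell''=(\kappa,wd)$. If $\ell=(\kappa,x)$ with $|x|=m$, then $\ell'=\ell''$ is a leaf for $\kappa$ at $x$. If $\ell$ is a leaf, then $\ell'=\ell''=\ell$.
\item[$\mathrm{move}_a$, for $a\in\{0,1\}$.] If $\ell=(\kappa,\varepsilon)$, then $\ell'=((o(\kappa),a,b),\varepsilon)$ for some $b$.
\end{description}
Labels are coded by $O(m)$ bits, with words padded to length $m$ and unused codes counted as idle. All the conditions have propositional formulas of polynomial size, since they only involve bit tests, the values $c_0(x)$, and equations $x'=x+j$ with $|j|\le2$.

\medskip\noindent\emph{Proof of (a).}
Say that a leaf \emph{occurs at} a block if it labels an edge with that block as an end. By the split rules, this edge contains a state all three of whose edges bear the leaf. Since the layout is a weak solution, leaves occurring at the same block therefore never have clashing facts.

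\emph{Claim.} If an edge $e$ has label $(\kappa,w)$ and the address $x$ extends $w$, then one and the same leaf for $\kappa$ at $x$ occurs at both ends of $e$.

We use downward induction on $|w|$. Let $d$ be the bit of $x$ after $w$, or any bit if $w=x$, and take the state $t\in e$ provided by $\mathrm{split}_d$. The other two edges of $t$ join its third block $Y$ to the two ends of $e$. If $w=x$, they bear the same leaf for $\kappa$ at $x$, and we are done. Otherwise the induction hypothesis gives a leaf for $\kappa$ at $x$ for each of these two edges. Both leaves occur at $Y$, so they are equal. This proves the claim.

Say that an edge \emph{carries} $c$ if it has a label $(\kappa,\varepsilon)$ and, for every $x$, the fact $(o(\kappa),x,c(x))$ is the output fact of a leaf occurring at both its ends. An edge carries at most one configuration, and this has no rejecting symbols. By the claim, the edge in P1 carries $c_0$.

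Suppose $e$ has label $(\kappa,\varepsilon)$ and carries $c$, and let $a$ be given. The rule $\mathrm{move}_a$ gives an edge $e'$ with a label $((o(\kappa),a,b),\varepsilon)$ that shares an end $X$ with $e$. For each $x$, the leaf that the claim gives for $e'$ occurs at $X$. It must therefore have $\sigma_j=c(x+j)$ for $j=-1,0,1$. Hence $e'$ carries $c^{ab}$. The carried configurations thus form a winning set, and there are at most $3|S|$ edges.

\medskip\noindent\emph{Proof of (b).}
Let $\mathcal W$ be winning. A \emph{memory} $\mu$ assigns a configuration to each track, and a fact $(\tau,x,\sigma)$ is true in $\mu$ if $\mu(\tau)(x)=\sigma$. The memory \emph{performs} $\init$ if $\mu(o(\init))=c_0$, and it performs $(\tau,a,b)$ if $\mu(\tau a)=\mu(\tau)^{ab}\in\mathcal W$. It is \emph{ready} for $\kappa$ if for each $a$ it performs some $(o(\kappa),a,b)$.

A memory performing $\kappa$ can be made ready for $\kappa$ by overwriting the tracks $o(\kappa)0$ and $o(\kappa)1$, because $\mathcal W$ is winning. This leaves the input and output tracks of $\kappa$ unchanged, since their first components differ from that of the overwritten tracks.

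We build a layout in stages and give each block a memory when it is created. For each $i$-edge whose label is a request or leaf for $\kappa$, we maintain:
\begin{enumerate}
\item[(i)] the memories of both ends perform $\kappa$ and agree on the tracks of $\kappa$;
\item[(ii)] the facts of the label are true in both memories;
\item[(iii)] if the label is $(\kappa,\varepsilon)$, the memory of the end that is an $(i+2)$-block is ready for $\kappa$.
\end{enumerate}
Start with one state, whose $0$-edge has label $\ell^*$ and whose other edges are idle. Give its three blocks the same memory, one that performs $\init$ and is ready for it.

For each $i$-edge $e$ that is ever created, and each rule with a premise that applies to its label, add a new state $t$ to $e$. The other two edges of $t$ are new. No blocks are merged, and the only new block is the $i$-block $Y$ of $t$. Let $\kappa$ be the task of $e$.
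\begin{itemize}
\item For $\mathrm{split}_d$, give $Y$ the memory of either end of $e$, and label the new edges as the rule prescribes. If a leaf has to be chosen, take the one whose facts are true in this memory. It exists because the memory performs $\kappa$.
\item For $\mathrm{move}_a$, let $X$ be the $(i+2)$-block containing $e$. By (iii), its memory performs some $\kappa'=(o(\kappa),a,b)$. Give $Y$ a copy of this memory, made ready for $\kappa'$. The $(i+1)$-edge of $t$ has ends $X$ and $Y$; label it $(\kappa',\varepsilon)$. Leave the other new edge idle.
\end{itemize}
Both steps preserve (i)--(iii). For (iii) in the second step, note that $(i+1)+2=i$. A rule none of whose premises applies to an edge is satisfied by any state of that edge, so the limit is a layout. By (ii), all facts of leaves occurring at a block are true in its memory. Hence the layout is a strong solution.
\end{proof}

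\begin{corollary}\label{cor:puzzle}
Each language in 2EXPTIME has a polynomial-time reduction that sends members to puzzles with a strong solution and non-members to puzzles with no weak solution. There are also puzzles of size polynomial in $m$ that have a strong solution, but no weak solution with fewer than $2^{2^m}$ states.
\end{corollary}
\begin{proof}
The first statement is immediate. For the second, take a deterministic machine that, on inputs of length $m$, runs a binary counter for at least $3\cdot2^{2^m}$ steps and then accepts. It uses exponential space, and every winning set contains its whole run.
\end{proof}

\subsection{From Puzzles to Formulas}

Fix a puzzle. Let $P$ consist of atoms $p_j^b$ and $q_j^b$, for $1\le j\le r$ and $b\in\{0,1\}$. For $z\in\{p,q\}$ and a label $\ell$ with bits $\ell[j]$, put $z(\ell)=\{z_j^{\ell[j]}:1\le j\le r\}$.

Write $\neg\theta(\ell,\ell')$ in negation normal form. Replace each literal saying $\ell[j]=b$ by $p_j^b$, and each literal saying $\ell'[j]=b$ by $q_j^b$. Let $\bad$ be the conjunction of the result with $(p_1^0\vee p_1^1)\wedge(q_1^0\vee q_1^1)$. Call $\Delta\subseteq P$ \emph{safe} if $\bad$ is false when exactly the atoms of $\Delta$ are true. Since $\bad$ is monotone, subsets of safe sets are safe. Sets with only $p$-atoms or only $q$-atoms are safe, and
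\begin{equation}\label{eq:safe}
p(\ell)\cup q(\ell')\text{ is safe}\iff\theta(\ell,\ell').
\end{equation}

The translation has two parameters, which the next two sections choose differently.
\begin{itemize}
\item For each $i\in T$ and $z\in\{p,q\}$, a \emph{route}: a nonempty sequence of agents $g_1,\dots,g_L$ such that consecutive terms of $i,g_1,\dots,g_L$ differ.
\item For each $z$ and $j$, an \emph{owner}: a coalition $J(z,j)\ne N$.
\end{itemize}
Take a further atom $\on$ and $r$-tuples of atoms $v_0,v_1,v_2,y$. Equations between tuples are read bitwise. For a tuple $v$, put $\mathit{kw}_g(v)=\bigwedge_j(K_gv[j]\vee K_g\neg v[j])$. For the route of $(i,z)$ define
\begin{align*}
\alpha_L&=\bigwedge_{j,b}\bigl(y[j]=b\to[J(z,j)]z_j^b\bigr),\\
\alpha_{h-1}&=\mathit{kw}_{g_h}(y)\wedge\hat K_{g_h}\alpha_h\qquad(1\le h\le L),\\
\mathit{send}_{i,z}&=\hat K_i(y=v_i\wedge\alpha_0).
\end{align*}
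With $\rho$ ranging over the rules, put
\begin{align*}
\beta_i&=\mathit{send}_{i,p}\wedge\mathit{send}_{i,q}\wedge\bigwedge_\rho\hat K_i\bigl(\on\wedge\rho(v_i,v_{i+1},v_{i+2})\bigr),\\
\beta&=[\emptyset]\neg\bad\wedge\bigwedge_{i\in T}\bigl(\mathit{kw}_i(v_i)\wedge(\on\to\beta_i)\bigr),\\
\chi&=\on\wedge(v_0=\ell^*)\wedge C_T\beta.
\end{align*}
The length of $\chi$ is polynomial in the size of the puzzle and the parameters.

\begin{lemma}\label{lem:read}
Suppose that $\chi$ holds at a state $s_0$ of a model.
\begin{enumerate}
\item[(a)] The states $s\approx_Ts_0$ satisfying $\on$, with the restricted relations, form a layout in which $\ell_i(s)$ is the value of $v_i$ at $s$.
\item[(b)] For each such $s$ and each $(i,z)$ there is a \emph{relay} $u_0,\dots,u_L$ in the model: we have $s\sim_iu_0\sim_{g_1}\dots\sim_{g_L}u_L$ along the route of $(i,z)$, and at $u_L$ each $J(z,j)$ forces the $j$th atom of $z(\ell_i(s))$.
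\item[(c)] If disjoint coalitions force $p(\ell)$ and $q(\ell')$ at the first state of a relay, then $\theta(\ell,\ell')$.
\end{enumerate}
\end{lemma}
\begin{proof}
The conjunct $\mathit{kw}_i(v_i)$ makes $v_i$ constant on $i$-edges. Then $\chi$ gives P1, and $\beta_i$ gives P2. The formula $\mathit{send}_{i,z}$ gives the relay, and its conjuncts $\mathit{kw}_{g_h}(y)$ keep $y$ equal to $\ell_i(s)$ along it. For (c), $[\emptyset]\neg\bad$ holds at $u_0$ because $u_0\approx_Ts_0$. By E5 and E1, some state satisfies $\neg\bad$ and all of $p(\ell)\cup q(\ell')$. This set is therefore safe, and \eqref{eq:safe} applies.
\end{proof}

In the other direction, we \emph{extend} a strong solution to a frame for $N$. For each $i$-edge $e$ and each $z$, add a \emph{tail} $\pi$ of new states $u_0,\dots,u_L$. Put $u_0$ into the $\sim_i$-class $e$, and make each $\{u_{h-1},u_h\}$ a $\sim_{g_h}$-class, following the route of $(i,z)$. If $e$ has label $\ell$, put $\code(\pi)=z(\ell)$. Also add a set $W$ of isolated states, one for each safe set. All classes not yet specified are singletons.

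A path can enter or leave a tail on an $i$-edge only by a $\sim_i$-step at its first state. So tails create no new connections between old states, and we have:
\begin{itemize}
\item[$(\dagger)$] if $G\cap T=B_k$ and $\approx_G$ relates states of two different tails, then their edges have indices in $B_k$ and lie in the same $k$-block of the solution.
\end{itemize}

\begin{lemma}\label{lem:build}
Let $F$ be an $A$-system over $P$ on the extended frame, all of whose sets are safe. Suppose that for every tail, with last state $u$ and code $z(\ell)$, we have $\{z_j^{\ell[j]}\}\in F(u,J(z,j))$ for all $j$. Then $\chi$ is satisfied in an $A$-model in which $\beta$ holds everywhere.
\end{lemma}
\begin{proof}
Label each state of $W$ by its safe set and apply Lemma~\ref{lem:gen}. Let the atoms of $P$ be true only on $W$, according to these labels, and let $\on$ be true exactly at the old states. On each extended $i$-edge let $v_i$ be its label, and on each tail let $y$ be the label of its edge. Elsewhere these tuples are zero.

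Since $\ext\emptyset=W$, the formula $[\emptyset]\neg\bad$ holds everywhere. So does $\mathit{kw}_i(v_i)$. The assumption on $F$ makes $\alpha_L$ true at the last state of each tail, so the tails witness the formulas $\mathit{send}_{i,z}$. Conditions P1 and P2 give the remaining conjuncts.
\end{proof}

\section{Lower Bound for the Ring Pattern}\label{sec:ring}

Fix any $N\supseteq T$. Let the route of $(i,z)$ be $i+1,i+2$, and let every owner be $\emptyset$.

\begin{theorem}\label{th:ring}
Every $\ring$-model of $\chi$ contains a weak solution of the puzzle. If the puzzle has a strong solution, then $\chi$ is satisfied in a $\ring$-model in which $\beta$ holds everywhere.
\end{theorem}
\begin{proof}
Let $s,t$ be in one $k$-block of the layout of Lemma~\ref{lem:read}, and put $\ell=\ell_{k+1}(s)$ and $\ell'=\ell_{k+2}(t)$. Take relays for $(k+1,p)$ and $(k+2,q)$:
\[s\sim_{k+1}u_0\sim_{k+2}u_1\sim_ku_2,\qquad t\sim_{k+2}u_0'\sim_ku_1'\sim_{k+1}u_2'.\]
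By E5 the empty coalition forces $p(\ell)$ at $u_2$, and hence so does $\{k+2\}$. As $\ring(\{k+2\})=\{k+2,k\}$, this coalition also forces $p(\ell)$ at $u_0$, and so does its superset $B_k$. Since $\ring(B_k)=B_k$ and $u_0\approx_{B_k}u_0'$, the coalition $B_k$ forces $p(\ell)$ at $u_0'$. In the same way, $\{k\}$ forces $q(\ell')$ at $u_2'$ and hence at $u_0'$. Lemma~\ref{lem:read}(c) gives $\theta(\ell,\ell')$.

Now extend a strong solution. Let $X_k(s)$ be the $k$-block of $s$ in the extended frame. Let $\code(s)$ be the code of the tail containing $s$, or $\emptyset$ if there is none. For a set $X$ of states, let $\gamma(X)$ be the union of the codes of the tails whose last state is in $X$.

For a tail $u_0,u_1,u_2$, the three blocks of $u_2$ are $\{u_0,u_1,u_2\}$, $\{u_1,u_2\}$ and $\{u_2\}$. So a block containing the last state of a tail lies inside that tail, and for all $s$ and $k$,
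\begin{equation}\label{eq:gamma}
\gamma(\{s\})\subseteq\gamma(X_k(s))\subseteq\code(s).
\end{equation}
Let $\Delta\in F(s,G)$ iff
\[\begin{cases}
\Delta\subseteq\gamma(\{s\})&\text{when }G\cap T=\emptyset,\\
\Delta\subseteq\gamma(X_{k+2}(s))&\text{when }G\cap T=\{k\},\\
\Delta\subseteq\code(t)\text{ for some }t\in X_k(s)&\text{when }G\cap T=B_k,\\
\Delta\cup\gamma(\{s\})\text{ is safe}&\text{when }G\cap T=T.
\end{cases}\]
These families are nonempty, closed under subsets and consist of safe sets. They satisfy F2, because $\ring(\{k\})=B_{k+2}$ and $\ring(B_k)=B_k$. The first line gives the assumption of Lemma~\ref{lem:build} about last states. It remains to check F1 for disjoint $G$ and $H$. Up to symmetry there are three cases.
\begin{description}
\item[case $H\cap T=\emptyset$.] We need $F(s,G)$ to be closed under adding $\gamma(\{s\})$. This is trivial unless $s$ is the last state of a tail. If it is, the first three lines all describe the subsets of $\gamma(\{s\})$, and the fourth is closed by definition.
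\item[case $G\cap T$ and $H\cap T$ are singletons.] By \eqref{eq:gamma}, the union is contained in $\code(s)$. Take $t=s$ in the third line.
\item[case $G\cap T=B_k$ and $H\cap T=\{k\}$.] By \eqref{eq:gamma}, it suffices that $\code(t)\cup\code(s)$ is safe for $t\in X_k(s)$. This is clear unless one code is some $p(\ell)$ and the other some $q(\ell')$. In that case $(\dagger)$ gives $\theta(\ell,\ell')$, since the solution is strong, and \eqref{eq:safe} applies.
\end{description}
Lemma~\ref{lem:build} now gives the model.
\end{proof}

\begin{corollary}\label{cor:ring}
Satisfiability in $\ring$-models is 2EXPTIME-complete for \CLC\ and \CLCD\ with any fixed $n\ge3$, and for \CLD\ with any fixed $n\ge4$. In each case there are $\ring$-satisfiable formulas of length polynomial in $m$ all of whose $\ring$-models have at least $2^{2^m}$ states.
\end{corollary}
\begin{proof}
For \CLC\ and \CLCD, combine Theorems~\ref{th:upper} and~\ref{th:ring} with Corollary~\ref{cor:puzzle}.

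For \CLD, take an agent $g\notin T$. Obtain $\chi'$ from $\chi$ by replacing each $K_i$ with $D_{\{i,g\}}$, and the single occurrence of $C_T$ with $K_g$. In the model built in Theorem~\ref{th:ring}, make $\sim_g$ universal. It remains a $\ring$-model, since $g$ belongs to no $\ring(G)$. It satisfies $\chi'$, since $\beta$ holds everywhere. Conversely, in a $\ring$-model of $\chi'$, replace $\sim_i$ by ${\sim_i}\cap{\sim_g}$ for each $i\in T$. The result is a $\ring$-model on the same states with ${\approx_T}\subseteq{\sim_g}$, so it satisfies $\chi$.
\end{proof}

\section{Lower Bound for Common Knowledge of Own Abilities}\label{sec:own}

The pattern $\own$ is nested, so by Corollary~\ref{cor:exp} the number of agents must now grow. Let $N=T\cup N_p\cup N_q$, where $N_z=\{z_1,\dots,z_r\}$ consists of new agents. Put $J(z,j)=\{z_j\}$, so that each bit of a code has its own agent. For $k\in T$ define the complementary \emph{teams}
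\[G_k=B_k\cup N_p,\qquad H_k=\{k\}\cup N_q.\]
Assign $G_k$ to $(k+1,p)$ and $H_k$ to $(k+2,q)$. The route of $(i,z)$ lists the members of its team, beginning with $z_1$, and then lists them again in the same order. The repetition will prevent coalitions from combining parts of different codes.

\begin{theorem}\label{th:own}
Every $\own$-model of $\chi$ contains a weak solution of the puzzle. If the puzzle has a strong solution, then $\chi$ is $\own$-satisfiable.
\end{theorem}
\begin{proof}
Let $s,t$ be in one $k$-block of the layout of Lemma~\ref{lem:read}, and put $\ell=\ell_{k+1}(s)$ and $\ell'=\ell_{k+2}(t)$. Take a relay for $(k+1,p)$ from $s$, with last state $u$, and a relay for $(k+2,q)$ from $t$, with first state $u_0'$ and last state $u'$. By E5, $G_k$ forces $p(\ell)$ at $u$, and $H_k$ forces $q(\ell')$ at $u'$. We have $u\approx_{G_k}s\approx_{G_k}t\approx_{G_k}u_0'$ and $u'\approx_{H_k}u_0'$. So both abilities are present at $u_0'$, and Lemma~\ref{lem:read}(c) gives $\theta(\ell,\ell')$.

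Now extend a strong solution. For a tail $\pi$, let $Z(\pi)$ be its team, and let $\code(\pi)|G$ consist of the atoms $z_j^b\in\code(\pi)$ with $z_j\in G$. For $G\ne N$, let $F(s,G)$ consist of $\emptyset$ and all subsets of the sets $\code(\pi)|G$, where $\pi$ is a tail whose last state is $\approx_G$-related to $s$. Let $F(s,N)$ consist of all safe sets.

All these sets are safe, and the assumption of Lemma~\ref{lem:build} about last states holds. Condition F2 is immediate for $G\ne\emptyset$, and it holds for $\emptyset$ because $F(s,\emptyset)=\{\emptyset\}$ everywhere. Note also that $F(s,G)$ grows with $G$.

For F1, let $\Delta\in F(s,G)$ and $\Delta'\in F(s,H)$, where $G\cap H=\emptyset$. If one of the two sets is empty, or both come from the same tail, then $\Delta\cup\Delta'\in F(s,G\cup H)$. So suppose that they are nonempty and come from different tails $\pi$ and $\pi'$. Then $G$ meets $Z(\pi)$ and $H$ meets $Z(\pi')$.

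Write $\pi$ as $u_0,\dots,u_L$, with route $g_1,\dots,g_L$. Suppose that $s=u_h$ with $h\ge1$. The path from $\pi'$ to $s$ shows that $g_1,\dots,g_h\in H$, and the path from $u_L$ to $s$ shows that $g_{h+1},\dots,g_L\in G$. If $h\le L/2$, then $G\supseteq Z(\pi)$, so $g_1\in G\cap H$. If $h>L/2$, then $H\supseteq Z(\pi)$, so $H$ meets $G$. Both are impossible.

Thus $s$ is not among $u_1,\dots,u_L$, and the path from $u_L$ to $s$ shows that $G\supseteq Z(\pi)$. By symmetry, $s$ is not a state of $\pi'$ other than the first, and $H\supseteq Z(\pi')$.

Two teams are disjoint only if they are $G_k$ and $H_k$ for the same $k$, and then they partition $N$. So we may assume $G=Z(\pi)=G_k$ and $H=Z(\pi')=H_k$. Then $\pi$ is attached to a $(k+1)$-edge and has a code $p(\ell)$, while $\pi'$ is attached to a $(k+2)$-edge and has a code $q(\ell')$. Since $k+2\notin H_k$, no path along the relations of $H_k$ leaves $\pi'$. Hence $s$ lies on $\pi'$. As $s\approx_{G_k}u_L$, property $(\dagger)$ puts the two edges in one $k$-block, and so $\theta(\ell,\ell')$ holds. By \eqref{eq:safe}, $\Delta\cup\Delta'$ is safe and belongs to $F(s,N)$.

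This proves F1, and Lemma~\ref{lem:build} gives the model.
\end{proof}

\begin{corollary}\label{cor:own}
When the list of agents is part of the input, satisfiability in $\own$-models is 2EXPTIME-complete for \CLC\ and \CLCD. There are $\own$-satisfiable \CLC-formulas, with length and number of agents polynomial in $m$, all of whose $\own$-models have at least $2^{2^m}$ states.
\end{corollary}
\begin{proof}
The construction uses $2r+3$ agents and routes of length $O(r)$. Combine Theorems~\ref{th:upper} and~\ref{th:own} with Corollary~\ref{cor:puzzle}.
\end{proof}

\section{Conclusions}\label{sec:concl}

In coalition logic with common knowledge, knowledge of abilities costs at most one further exponential, in both time and model size. Three is the least number of agents for which this cost can arise. Common knowledge of own abilities incurs it only when the number of agents is unbounded.

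The lower bounds do not depend on our semantic reading of patterns. To extract a weak solution we used the pattern only through instances of $[G]\psi\to K_i[G]\psi$ with $i\in A(G)$ and $\psi$ a conjunction of atoms. So they also hold for the larger class of models in which these schemata are true at every state. Since a filtration through $k$ formulas has at most $2^k$ states, any version of the filtration of \cite{aa} that preserves the schemata needs at least $2^m$ formulas on our examples.

We leave open the worst case for \CLD\ with exactly three agents, and a classification of the individual patterns that are not nested.

\begin{thebibliography}{99}
\bibitem{aa} T.~{\AA}gotnes and N.~Alechina. Completeness of epistemic coalition logic with group knowledge. arXiv:1107.0278, 2011.
\bibitem{aaj} T.~{\AA}gotnes and N.~Alechina. Coalition logic with individual, distributed and common knowledge. \emph{Journal of Logic and Computation}, 29(7):1041--1069, 2019.
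\bibitem{bd} P.~Balbiani and H.~van Ditmarsch. Towards dynamic distributed knowledge. In \emph{Advances in Modal Logic}, 2024.
\bibitem{cks} A.~Chandra, D.~Kozen and L.~Stockmeyer. Alternation. \emph{Journal of the ACM}, 28(1):114--133, 1981.
\bibitem{gjt} V.~Goranko, W.~Jamroga and P.~Turrini. Strategic games and truly playable effectivity functions. \emph{Autonomous Agents and Multi-Agent Systems}, 26(2):288--314, 2013.
\bibitem{hm} J.~Halpern and Y.~Moses. A guide to completeness and complexity for modal logics of knowledge and belief. \emph{Artificial Intelligence}, 54:319--379, 1992.
\bibitem{hv} J.~Halpern and M.~Vardi. The complexity of reasoning about knowledge and time, I: Lower bounds. \emph{Journal of Computer and System Sciences}, 38(1):195--237, 1989.
\bibitem{hw} W.~van der Hoek and M.~Wooldridge. Cooperation, knowledge, and time: Alternating-time temporal epistemic logic and its applications. \emph{Studia Logica}, 75:125--157, 2003.
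\bibitem{jh} W.~Jamroga and W.~van der Hoek. Agents that know how to play. \emph{Fundamenta Informaticae}, 63:185--219, 2004.
\bibitem{nt} P.~Naumov and J.~Tao. Together we know how to achieve: An epistemic logic of know-how. \emph{Artificial Intelligence}, 262, 2018.
\bibitem{pauly} M.~Pauly. A modal logic for coalitional power in games. \emph{Journal of Logic and Computation}, 12(1):149--166, 2002.
\bibitem{pratt} V.~Pratt. Models of program logics. In \emph{Proceedings of FOCS}, pages 115--122, 1979.
\end{thebibliography}
\end{document}
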